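\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eq}{\varepsilon_q}
\newcommand{\sums}{\sum\nolimits_{\mathrm{s}}}
\newcommand{\sumu}{\sum\nolimits_{\mathrm{u}}}

\begin{document}

\title{Stochastic direct-search and trust-region methods under a weak tail bound: A short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rinaldi, Vicente, and Zeffiro showed that one tail bound on the estimated reduction suffices for the convergence of stochastic direct-search and trust-region methods to Clarke stationary points. We give a short proof of their theorem that covers both methods at once. The proof measures the margin by which the acceptance test makes a wrong decision. The tail bound gives a moment inequality for this margin, and Young's inequality then shows that stepsizes and margins vanish together. No drift estimate for a merit function and no separate Borel--Cantelli step are needed. The argument also requires a weaker lower bound on the sufficient decrease constant. For direct search, this bound is best possible for the summability of the stepsize powers in expectation.
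\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x)
\end{equation}
for a locally Lipschitz function $f$ with finite infimum $f^*$, whose values are observed only with noise. The goal is to find a Clarke stationary point~\cite{Clarke}, that is, a point $x$ such that
\[
f^\circ(x,d):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}\ge0
\qquad\text{for all } d\in\R^n .
\]
Rinaldi, Vicente, and Zeffiro~\cite{RVZ} proposed a direct-search method and a trust-region method for~\eqref{eq:prob}. Both accept a step $s$ when its estimated reduction is at least $\theta\|s\|^q$, where $\theta>0$ and $q>1$. Their main theorem \cite[Theorem~3.3]{RVZ}, and its trust-region version \cite[Theorem~4.6]{RVZ}, assume a tail bound on the error of this estimate and a lower bound on~$\theta$. The conclusion is that, almost surely, every convergent subsequence of unsuccessful iterates with dense directions has a Clarke stationary limit.

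\subsection{A short review of existing proofs}

Analyses of stochastic derivative-free methods commonly rest on the expected decrease of a merit function combining the objective and the stepsize. This is the case for trust regions in~\cite{CMS} and for direct search in~\cite{StoMADS,Dzahini}; see also the survey~\cite{Survey}.

The proof in~\cite{RVZ} has three probabilistic stages. First, the tail bound is extended to random thresholds by discretization and passage to the limit (Lemma~2.3 there). Second, the conditional drift of a merit function with a tuned weight is estimated, which gives summability of the stepsize powers (Theorem~3.1). Third, the tail bound is used again, with the Borel--Cantelli lemma at each tolerance $1/m$, to control the unsuccessful iterations (Lemma~3.2). A deterministic limit argument, in the style of~\cite{MADS}, concludes. The drift computation is redone for trust regions.

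The closest later analyses we know also use the merit function. Ding, Rinaldi, and Vicente~\cite{DRV} view acceptance as a hypothesis test. For smooth objectives and $q=2$, they obtain the drift estimate from an assumed bound on the probability of a wrong acceptance. Palmieri, Rinaldi, and Shashaani~\cite{PRS} treat a non-smooth method with extrapolation. They obtain the drift by integrating the tail of the error, and keep the lemma on random thresholds for the stationarity part. In the setting of~\cite{RVZ}, integrating the tail in this way costs a factor $q$ in the lower bound on~$\theta$, so it does not recover the full theorem.

\subsection{The contributions of this note}

We replace the three stages by two inequalities between the step length $T_k$ and a \emph{margin} $W_k$, which is zero unless the noisy test and the exact test disagree. With $r=q/(q-1)$ and constants $\eq$, $\kappa$, $C$ specified below, they read
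\[
\E[W_k^r]\le\frac{\eq}{\theta^r}\,\E[T_k^q]
\qquad\text{and}\qquad
\sum_{k<N}T_k^q\le C+\kappa\sum_{k<N}W_k^r .
\]
The first is our only use of the tail bound. The second holds along every run, whatever the noise. When $\kappa\eq<\theta^r$, they give $T_k\to0$ and $W_k\to0$ almost surely, and this is all that the limit argument needs.

The complete proof consists of Lemma~\ref{l:margin} and Theorems~\ref{t:sum} and~\ref{t:main}. It keeps a key observation of~\cite{RVZ}: the true reduction is determined before the estimates are drawn, so the tail bound can be applied at the distance between that reduction and the acceptance threshold. What we add is to treat wrong acceptances and wrong rejections by one $r$-th moment, and to pair this moment with the stepsizes through the conjugacy of $q$ and~$r$.

Our condition on $\theta$ is weaker than the one in~\cite{RVZ}, where finding such a condition is posed as an open problem (Remark~5.2). For completeness, we also derive the sample sizes of~\cite{RVZ} by elementary means. The convergence proof does not depend on that part.

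\subsection{Outline of the note}

Section~\ref{s:tail} states the tail bound and proves the moment inequality. Section~\ref{s:ds} proves the convergence theorem, and Section~\ref{s:tr} checks that it applies to the trust-region method. Section~\ref{s:end} has closing remarks. The sample sizes are proved in an appendix.

\section{The weak tail bound condition and the margin of a wrong decision}\label{s:tail}

At iteration $k$ there is an iterate $X_k$, a stepsize $\Delta_k$, and a trial step $S_k\ne0$. All three are measurable with respect to the $\sigma$-algebra $\F_{k-1}$, which records the run until just before the estimates of iteration $k$ are drawn. We write $\hat v=v/\|v\|$, and
\[
T_k=\|S_k\|,\qquad D_k=f(X_k)-f(X_k+S_k).
\]
The algorithm sees only an estimate $R_k$ of $D_k$, namely the difference of its two function estimates. The iteration is \emph{successful} if $R_k\ge\theta T_k^q$, and \emph{unsuccessful} otherwise. Throughout, $r=q/(q-1)$, so that $1/q+1/r=1$ and $(q-1)r=q$.

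\subsection{From the tail bound to a moment inequality}

The following is \cite[Assumptions~2.1 and~4.3]{RVZ}.

\begin{assumption}\label{a:tail}
There is $\eq>0$ such that, for all $k$ and all $\alpha>0$,
\[
\Pb\big(|R_k-D_k|\ge\alpha T_k^q \,\big|\, \F_{k-1}\big)\le\frac{\eq}{\alpha^r}\qquad\text{a.s.}
\]
\end{assumption}

Let $M_k$ be the event of a wrong decision, meaning that exactly one of $R_k\ge\theta T_k^q$ and $D_k\ge\theta T_k^q$ holds. Define the margin
\[
W_k=\Big|\frac{D_k}{\theta T_k}-T_k^{q-1}\Big|\,\one_{M_k}.
\]
Whether or not the decision is wrong, this definition gives
\begin{align}
D_k/T_k&\ge\theta\,(T_k^{q-1}-W_k) &&\text{if $k$ is successful,}\label{eq:succ}\\
D_k/T_k&\le\theta\,(T_k^{q-1}+W_k) &&\text{if $k$ is unsuccessful.}\label{eq:unsucc}
\end{align}
Assumption~\ref{a:tail} allows the error $R_k-D_k$ to have an infinite $r$-th moment. The margin behaves better because, given the past, it has at most one nonzero value.

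\begin{lemma}\label{l:margin}
Under Assumption~\ref{a:tail}, $\E[W_k^r]\le\eq\theta^{-r}\,\E[T_k^q]$ for every $k$.
\end{lemma}

\begin{proof}
Let $Z=|D_k/T_k^q-\theta|$, which is $\F_{k-1}$-measurable. On $M_k$, the threshold $\theta T_k^q$ lies between $R_k$ and $D_k$, so $|R_k-D_k|\ge ZT_k^q$. Hence, a.s., for all rational $\alpha>0$,
\[
\alpha^r\,\one_{\{Z\ge\alpha\}}\,\Pb(M_k\mid\F_{k-1})
=\alpha^r\,\Pb(M_k\cap\{Z\ge\alpha\}\mid\F_{k-1})\le\eq .
\]
The supremum over $\alpha$ gives $Z^r\,\Pb(M_k\mid\F_{k-1})\le\eq$. Since $W_k^r=\theta^{-r}T_k^qZ^r\one_{M_k}$, it remains to multiply by $\theta^{-r}T_k^q$ and take expectations.
\end{proof}

\subsection{Sample sizes under the condition}

By a \emph{sample} we mean the difference of two oracle values, one at $X_k$ and one at $X_k+S_k$.

\begin{proposition}\label{p:samples}
Let $p=\min(r,2)$, $V>0$, and $\beta\in\{0,1\}$. Suppose that, given $\F_{k-1}$, the samples are i.i.d.\ with mean $D_k$ and $p$-th absolute central moment at most $VT_k^{\beta p}$. Then, for any prescribed $\eq>0$, Assumption~\ref{a:tail} can be met with
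\[
O\big(1+T_k^{-(q-\beta)\max(q,2)}\big)\quad\text{samples.}
\]
\end{proposition}

Unbiased noise with a bounded $r$-th moment gives $\beta=0$. For small steps, the count is then $O(T_k^{-2q})$ if $q\le2$ and $O(T_k^{-q^2})$ if $q>2$, as in \cite[Theorem~2.4]{RVZ}. If common random numbers make the $r$-th absolute central moment of a sample $O(T_k^r)$, then $\beta=1$. The count for $q\le2$ becomes $O(T_k^{2-2q})$, as in \cite[Theorem~2.8]{RVZ}.

For $q\ge2$ our estimator is the plain average used in~\cite{RVZ}. For $q<2$ it is instead the classical median of means~\cite{NY,BCL}, which is why a second moment suffices. That estimator was recently studied for model-based derivative-free optimization in~\cite{LR}.

\section{Direct search for stochastic non-smooth functions}\label{s:ds}

\subsection{The stochastic scheme}

Fix deterministic parameters $x_0\in\R^n$, $\delta_0>0$, $\tau\in(0,1)$, $\bar\tau\ge1$, and $\rho\in(0,1]$.

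\begin{quote}
\textbf{Algorithm 1.} Start from $X_0=x_0$ and $\Delta_0=\delta_0$. For $k=0,1,\dots$
\begin{enumerate}
\item Choose $S_k$ with $\rho\Delta_k\le\|S_k\|\le\Delta_k$, and then draw $R_k$.
\item If $R_k\ge\theta\|S_k\|^q$, put $X_{k+1}=X_k+S_k$ and $\Delta_{k+1}=\bar\tau\Delta_k$.
\item Otherwise, put $X_{k+1}=X_k$ and $\Delta_{k+1}=(1-\tau)\Delta_k$.
\end{enumerate}
\end{quote}

The direct-search method of~\cite{RVZ} is the case $\rho=1$, $\bar\tau\le1+\tau$, in which $T_k=\Delta_k$ and $\hat S_k$ is the search direction. We allow $\rho<1$ so that the same proof covers trust regions.

\subsection{Convergence analysis}

Put $\tau_+=\bar\tau^q-1$ and $\tau_-=1-(1-\tau)^q$. Our condition on $\theta$ is
\begin{equation}\label{eq:theta}
\theta^r>\kappa\,\eq,\qquad\text{where}\quad\kappa=1+\frac{\tau_+}{\rho^q\tau_-}.
\end{equation}
The conditions (3.1) and (4.1) of~\cite{RVZ} read $\theta>\kappa'\eq^{1/r}$, where $\kappa'$ is the value of $\kappa$ at $\bar\tau=1+\tau$. They imply~\eqref{eq:theta}, because there $\kappa'\ge\kappa\ge\kappa^{1/r}$.

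\begin{theorem}\label{t:sum}
Under Assumption~\ref{a:tail} and~\eqref{eq:theta}, $\sum_k\E[\Delta_k^q+W_k^r]<\infty$. In particular, $\Delta_k\to0$ and $W_k\to0$ a.s.
\end{theorem}

\begin{proof}
Fix $N$, and let $\sums$ and $\sumu$ run over the successful and the unsuccessful $k<N$, respectively. The stepsize update gives
\[
0\le\Delta_N^q=\delta_0^q+\tau_+\sums\Delta_k^q-\tau_-\sumu\Delta_k^q .
\]
As $\rho\Delta_k\le T_k\le\Delta_k$, it follows that
\begin{equation}\label{eq:steps}
\sum_{k<N}T_k^q\le\frac{\delta_0^q}{\tau_-}+\kappa\sums T_k^q .
\end{equation}
For successful $k$, \eqref{eq:succ} says that $T_k^q\le D_k/\theta+T_kW_k$. Young's inequality $T_kW_k\le T_k^q/q+W_k^r/r$ turns this into
\[
T_k^q\le\frac r\theta D_k+W_k^r .
\]
Substitute in~\eqref{eq:steps} and use $\sums D_k=f(x_0)-f(X_N)\le f(x_0)-f^*$ to get
\[
\sum_{k<N}T_k^q\le C+\kappa\sum_{k<N}W_k^r,
\qquad C=\frac{\delta_0^q}{\tau_-}+\frac{\kappa r}{\theta}\big(f(x_0)-f^*\big).
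\]
Now take expectations and apply Lemma~\ref{l:margin}. Each $\E[T_k^q]$ is finite, since $T_k\le\bar\tau^k\delta_0$, so we may rearrange:
\[
\big(1-\kappa\eq\theta^{-r}\big)\sum_{k<N}\E[T_k^q]\le C .
\]
By~\eqref{eq:theta}, $\sum_k\E[T_k^q]<\infty$. The first claim follows from $\Delta_k\le T_k/\rho$ and Lemma~\ref{l:margin}. The second holds because a nonnegative series with finite expectation converges a.s.
\end{proof}

We can now prove the main theorem. As in the proof of \cite[Theorem~3.3]{RVZ}, a sequence is understood to be \emph{dense} in the unit sphere if every unit vector is the limit of a subsequence. For $n\ge2$ this is ordinary density.

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:tail} and~\eqref{eq:theta}, the following holds a.s. If $L$ is any set of unsuccessful iterations such that $\{\hat S_k\}_{k\in L}$ is dense in the unit sphere and $\{X_k\}_{k\in L}$ converges to a point $X^*$, then $f^\circ(X^*,d)\ge0$ for all $d\in\R^n$.
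\end{theorem}

\begin{proof}
By Theorem~\ref{t:sum}, we may fix an outcome for which $T_k\to0$ and $W_k\to0$. Let $\ell$ be a Lipschitz constant of $f$ near $X^*$. By positive homogeneity, it suffices to consider a unit vector $d$. Choose a subsequence of $L$ along which $\hat S_k\to d$. For large $k$ in this subsequence, \eqref{eq:unsucc} gives
\[
\frac{f(X_k+T_kd)-f(X_k)}{T_k}
\ge-\frac{D_k}{T_k}-\ell\|\hat S_k-d\|
\ge-\theta\,(T_k^{q-1}+W_k)-\ell\|\hat S_k-d\| .
\]
The right-hand side tends to $0$, and the upper limit of the left-hand side is at most $f^\circ(X^*,d)$.
\end{proof}

With $\rho=1$, these two results contain \cite[Theorems~3.1 and~3.3]{RVZ}.

\begin{remark}\label{r:sharp}
For $\rho=1$, condition~\eqref{eq:theta} cannot be relaxed in Theorem~\ref{t:sum}. Suppose that $\theta^r\le\kappa\eq$, and take $f\equiv0$. Given the past, let $R_k$ equal $\theta\Delta_k^q$ with probability $1/\kappa$, and $0$ otherwise. The probability in Assumption~\ref{a:tail} is $0$ for $\alpha>\theta$, and is $1/\kappa\le\eq/\alpha^r$ for $\alpha\le\theta$, so the assumption holds. However,
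\[
\E[\Delta_{k+1}^q]=\Big(1-\tau_-+\frac{\tau_++\tau_-}{\kappa}\Big)\E[\Delta_k^q]=\E[\Delta_k^q],
\]
and so $\sum_k\E[\Delta_k^q]=\infty$.
\end{remark}

\section{Trust regions for stochastic non-smooth functions}\label{s:tr}

\subsection{The stochastic scheme}

Before drawing $R_k$, the trust-region method of~\cite{RVZ} selects a vector $G_k\ne0$, a symmetric matrix $B_k$, and a minimizer $S_k$ of
\[
m_k(s)=G_k^\top s+\tfrac12s^\top B_ks\qquad\text{over }\|s\|\le\Delta_k .
\]
It then performs Steps~2 and~3 of Algorithm~1. The model is subject to \cite[Assumption~4.1]{RVZ}, which we restate.

\begin{assumption}\label{a:hess}
For some $\rho\in(0,1]$ and all $k$, the ratio $A_k=\Delta_k\|B_k\|/\|G_k\|$ is at most $1/\rho$.
\end{assumption}

\subsection{Convergence analysis}

No further probabilistic argument is required. We only need two deterministic facts from~\cite{RVZ} about the subproblem, and we include their proofs.

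\begin{corollary}\label{c:tr}
Under Assumptions~\ref{a:tail} and~\ref{a:hess} and~\eqref{eq:theta}, Theorems~\ref{t:sum} and~\ref{t:main} hold for the trust-region method. If also $A_k\to0$ a.s., then Theorem~\ref{t:main} holds with $\hat G_k$ in place of $\hat S_k$.
\end{corollary}

\begin{proof}
If $T_k<\Delta_k$, then $B_kS_k=-G_k$, whence $\|G_k\|\le\|B_k\|T_k\le\|G_k\|T_k/(\rho\Delta_k)$. Thus $T_k\ge\rho\Delta_k$ in all cases, and the method is an instance of Algorithm~1.

Next, $m_k(S_k)\le m_k(-T_k\hat G_k)$ yields $T_k\|G_k\|(1+\hat G_k^\top\hat S_k)\le T_k^2\|B_k\|$. Hence $\|\hat G_k+\hat S_k\|^2\le2A_k$. If $A_k\to0$, density of $\{\hat G_k\}_{k\in L}$ therefore implies density of $\{\hat S_k\}_{k\in L}$.
\end{proof}

This contains \cite[Theorems~4.4 and~4.6, Corollary~4.9]{RVZ}.

\section{Concluding remarks}\label{s:end}

The error in the reduction estimate affects Algorithm~1 only when it changes the outcome of the acceptance test. Measuring it only in that case gives a single sequence $W_k$, which controls both the stepsizes and the slopes at rejected steps. The argument also explains the tail exponent $q/(q-1)$: it is the one that Young's inequality pairs with the power in the sufficient decrease test.

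Remark~\ref{r:sharp} concerns summability in expectation only. We have not determined the smallest $\theta$ for which the conclusion of Theorem~\ref{t:main} remains true.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{p:samples}]
All probabilities and expectations are conditional on $\F_{k-1}$. Since $1<p\le2$, the function $\varphi(x)=|x|^p$ satisfies $|\varphi'(x)-\varphi'(y)|\le2p|x-y|^{p-1}$. Integrating gives
\[
|x+z|^p\le|x|^p+\varphi'(x)z+2|z|^p .
\]
Let $\zeta_1,\zeta_2,\dots$ be the centered samples, and apply this with $x=\zeta_1+\dots+\zeta_{i-1}$ and $z=\zeta_i$. The middle term has mean zero by independence. By induction we obtain the inequality of von Bahr and Esseen~\cite{vBE},
\begin{equation}\label{eq:vbe}
\E|\zeta_1+\dots+\zeta_m|^p\le2mVT_k^{\beta p}.
\end{equation}

Set
\[
j=\lceil r/p\rceil,\qquad
m=\Big\lceil\big(8V\eq^{-p/r}\,T_k^{-(q-\beta)p}\big)^{1/(p-1)}\Big\rceil .
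\]
Draw $2j-1$ blocks of $m$ samples, and let $R_k$ be the median of the block averages. The two function estimates are the oracle averages over a block attaining this median. As $p/(p-1)=\max(q,2)$, the number of samples is as claimed.

Fix $\alpha>0$, and call a block \emph{bad} if its average differs from $D_k$ by at least $\alpha T_k^q$. By Markov's inequality and~\eqref{eq:vbe}, each block is bad with probability
\[
u\le2Vm^{1-p}\,T_k^{-(q-\beta)p}\alpha^{-p}\le\tfrac14\,\eq^{p/r}\alpha^{-p}.
\]
If $|R_k-D_k|\ge\alpha T_k^q$, then at least $j$ blocks are bad. There are at most $4^j$ sets of $j$ blocks, so this event has probability at most
\[
\min\{1,(4u)^j\}\le(4u)^{r/p}\le\eq\,\alpha^{-r}.\qedhere
\]
\end{proof}

\end{document}
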